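\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,bm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\vx}{\bm{x}}
\newcommand{\gF}{\mathcal{F}}
\newcommand{\gFPL}{\mathcal{F}_{\textup{P\L}}}
\newcommand{\sgdrr}{\textsf{SGD-RR}}

\title{Simpler Lower Bounds for Shuffling SGD:\\
One Lemma for Random and Arbitrary Permutations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the lower bound of Cha, Lee and Yun
for SGD with Random Reshuffling on smooth, strongly convex finite sums. With
$n$ components, $K$ epochs and condition number $\kappa$, the bound is
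$\Omega\big(\frac{\nu^2}{\mu nK}\min\{1,\frac{\kappa}{K}\}\big)$. The proof
uses an exact recursion for the mean iterate, the triangle inequality, and one
estimate on sums of shuffled numbers. It never conditions on the sign of an
iterate or of a partial sum, and it treats step sizes below and above
$\frac{1}{Ln}$ together. The same lemma, applied to a single coin toss, leads
to their bounds for arbitrary permutations. We also extend their Random
Reshuffling bound for weighted averages to all constant step sizes, which they
had left open.
\end{abstract}

\section{Introduction}

Many training problems in machine learning ask for the minimum of a finite sum,
\[
  \min_{\vx}\; F(\vx)=\frac1n\sum_{j=1}^n f_j(\vx).
\]
In practice, stochastic gradient descent (SGD) is run on such a sum in epochs,
each of which visits every component once. The order may be drawn afresh at
random, as in \emph{Random Reshuffling} (\sgdrr), or picked by a rule, as in
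\textsf{GraB} \citep{lu22}.

\citet{cha23} determined how slow these methods can be. Their main result for
\sgdrr{} is stated for the final iterate in their Theorem~3.1 and for weighted
averages in their Theorem~3.3. It shows that an error of order
$\frac{L\nu^2}{\mu^2nK^2}$ is unavoidable once $K$ exceeds a multiple of
$\kappa=L/\mu$. The mechanism is easy to describe. If the objective is steeper
on one side of its minimizer, then noise pushes the mean iterate toward the
other side. The proof is long, because it tracks which side the iterate is on
while the noise terms depend on each other. This suggests a question:
\begin{center}
\emph{Can the push be measured without knowing which side the iterate is on?}
\end{center}
We show that it can, and that doing so removes most of the proof.

\subsection{Related Work}

\citet{ss20} proved lower bounds for \sgdrr{} using quadratics perturbed by
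linear terms of both signs, and later found the dependence on $\kappa$ for
quadratics \citep{ss21}. \citet{rajput20} replaced the quadratic by a piecewise
quadratic and obtained $\Omega(\frac1{nK^2})$. \citet{yun22} refined that
analysis. \citet{glasgow22} studied the bias created by such a function under
independent noise. \citet{cha23} gained a further factor of $\kappa$, and
treated weighted averages and arbitrary permutations. For large $K$, their
\sgdrr{} bound is matched up to logarithms by their own tail-average bound and
by the final-iterate bound of \citet{liuzhou24}. Their theorems are still the
reference lower bounds in the survey of \citet{emm27}, and we know of no other
proof of them.

The closest recent result is Theorem~2 of \citet{liu26}, which also uses
asymmetric piecewise quadratics. For convex problems with gradient variance
$\sigma_*^2$ at the optimum and $\eta nKL\ge1$, it gives a lower bound of order
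$\frac{D^2}{\eta nK}+\min\{1,\eta nL\}\eta\sigma_*^2$. It therefore already
identifies the noise term for step sizes above $\frac1{Ln}$. It concerns the
uniform average of all inner iterates, and the instance may depend on $\eta$,
so it does not imply the statements proved here. We have compared our work with
the statement of that theorem and not with the details of its proof, so
individual steps may overlap.

Our instances are variants of known ones. The piecewise quadratic is due to
\citet{rajput20}. Assigning a coordinate to each range of step sizes follows
\citet{rajput20}, \citet{ss21} and \citet{yun22}. From \citet{cha23} we take
four ideas: making both curvatures of order $L$, keeping the mean iterate above
a threshold from epoch to epoch, using two mirrored coordinates against
arbitrary permutations, and using concave components to gain a factor of
$\kappa$. Symmetrization and the fourth-moment proof of Khintchine's inequality
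are classical. Our contribution is the analysis, chiefly
Lemma~\ref{lem:drift}.

\subsection{Summary of Our Contributions}

\begin{itemize}
\item Theorems~\ref{thm:final} and~\ref{thm:avg} contain Theorems~3.1 and~3.3
of \citet{cha23}, in the same dimensions. Appendix~\ref{app:main} is their
entire proof. It has two short lemmas and quotes nothing beyond textbook
inequalities.
\item Theorem~\ref{thm:all} and Corollary~\ref{cor:cvx} remove the step-size
restriction for weighted averages. This answers the first question in the
conclusion of \citet{cha23}.
\item Theorems~\ref{thm:perm} and~\ref{thm:pl} recover both of their bounds for
arbitrary permutations, reusing Lemma~\ref{lem:drift}.
\end{itemize}
Table~\ref{tab} lists the hypotheses that change. We do not revisit the upper
bounds.

\begin{table}[ht]
\centering\small
\caption{The lower bounds of \citet{cha23} and their counterparts here. Rates
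are shown for large $K$.}
\label{tab}
\smallskip
\begin{tabular}{lllll}
\toprule
Order, output & Rate & There & Here & Change in hypotheses\\
\midrule
Random, final & $\frac{L\nu^2}{\mu^2nK^2}$ & Thm.~3.1 & Thm.~\ref{thm:final}
 & $\kappa\ge2415$ becomes $\kappa\ge4$\\[3pt]
Random, average & $\frac{L\nu^2}{\mu^2nK^2}$ & Thm.~3.3
 & Thms.~\ref{thm:avg}, \ref{thm:all}
 & the same, and $\eta\le\frac1{161Ln}$ is dropped\\[3pt]
Random, average & $\big(\frac{L\nu^2D^4}{nK^2}\big)^{1/3}$ & Cor.~3.5
 & Cor.~\ref{cor:cvx} & $\eta\le\frac1{161Ln}$ is dropped\\[3pt]
Arbitrary, average & $\frac{L\nu^2}{\mu^2n^2K^2}$ & Thm.~4.1
 & Thm.~\ref{thm:perm} & none\\[3pt]
Arbitrary, average & $\frac{L^2\nu^2}{\mu^3n^2K^2}$ & Thm.~4.5
 & Thm.~\ref{thm:pl} & $n\ge104$ becomes $n\ge2$; smaller $K$ allowed\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}

Throughout, $n\ge2$ and $K\ge1$ are integers, $L,\mu,\nu>0$, and
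$\kappa=L/\mu$. Norms are Euclidean. We write $F^*$ for the minimum of $F$ and
$D$ for the distance from the initial point to the minimizer. The notation
$\Omega(\cdot)$ hides only universal constants.

\subsection{Function Class}

A function is \emph{$L$-smooth} if its gradient is $L$-Lipschitz. It is
\emph{$\mu$-strongly convex} if it stays convex after $\frac\mu2\|\vx\|^2$ is
subtracted. Strong convexity implies the \emph{$\mu$-P\L{} inequality}
$\frac12\|\nabla F\|^2\ge\mu(F-F^*)$. We use the classes of \citet{cha23}.

\begin{definition}
A finite sum $F$ belongs to $\gFPL(L,\mu,\tau,\nu)$ if every $f_j$ is
$L$-smooth, $F$ satisfies the $\mu$-P\L{} inequality, and
\[
  \|\nabla f_j(\vx)-\nabla F(\vx)\|\le\tau\|\nabla F(\vx)\|+\nu
  \qquad\text{for all $j$ and $\vx$.}
\]
It belongs to $\gF(L,\mu,\tau,\nu)$ if, in addition, every $f_j$ is convex and
$F$ is $\mu$-strongly convex. Replacing $\mu$ by $0$ gives the convex class
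$\gF(L,0,\tau,\nu)$.
\end{definition}

\subsection{Algorithms}

Epoch $k$ uses a permutation $\sigma_k$ of $\{1,\dots,n\}$ and a constant step
size $\eta>0$:
\[
  \vx_i^k=\vx_{i-1}^k-\eta\nabla f_{\sigma_k(i)}(\vx_{i-1}^k)
  \quad(1\le i\le n),\qquad \vx_0^{k+1}=\vx_n^k .
\]
In \sgdrr{} the permutations are independent and uniform. A \emph{weighted
average} is a point $\hat\vx=\sum_{k=1}^{K+1}\alpha_k\vx_0^k$, where the
weights $\alpha_k\ge0$ are deterministic and sum to $1$. They may depend on $F$
and $\eta$. We abbreviate
\[
  R=\frac{\nu^2}{\mu nK}\min\Big\{1,\frac\kappa K\Big\}\le\frac{\nu^2}{\mu},
  \qquad \eta_0=\frac1{\mu nK},\qquad \eta_1=\frac{12}{5L}.
\]

\section{Random Reshuffling}

We state the main result for the final iterate, then for weighted averages, and
then pass to convex objectives.

\subsection{Lower Bound for the Final Iterate}

\begin{theorem}\label{thm:final}
Let $\kappa\ge4$. There are a $3$-dimensional $F\in\gF(L,\mu,0,\nu)$ and an
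initial point with $D\le2\nu/\mu$ such that, for every $K$ and every $\eta>0$,
\sgdrr{} satisfies
\[
  \E[F(\vx_n^K)-F^*]\ge10^{-7}R .
\]
\end{theorem}

Fix any constant $c_2\ge1$. Then $R=\frac{L\nu^2}{\mu^2nK^2}$ when
$K\ge c_2\kappa$, and $R\ge\frac{\nu^2}{c_2\mu nK}$ when $K<c_2\kappa$. These
are the two cases of Theorem~3.1 of \citet{cha23}. As in their construction,
$D$ is of order $\nu/\mu$, so the bound does not come from a remote starting
point.

The proof is in Appendix~\ref{app:main}, and its idea is as follows. On the
noisy coordinate $y$, the derivative of the objective is a multiple of
$4y-|y|$. The noise has mean zero as long as we do not condition on anything.
Hence, with $h=\eta L/12$,
\[
  \E y_i=(1-4h)\,\E y_{i-1}+h\,\E|y_{i-1}| .
\]
The last term pushes to the right wherever the iterate is. It cannot be small
throughout a block of $\ell\approx\min\{n,\frac1{\eta L}\}$ steps, because the
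noise in that block displaces the iterate by about $\eta\nu\sqrt\ell$. So the
mean stays above a multiple of $\eta\nu\sqrt\ell$.

\paragraph{Comparison with the Previous Proof.}
Appendix~B of \citet{cha23} uses seven lemmas. It conditions on the sign of the
partial sums of the noise and on the sign of the starting point of each epoch.
It estimates the two halves of an epoch separately, and couples the run with a
run on a quadratic. It needs point probabilities of the partial sums, which it
obtains from a sharp form of Stirling's formula. For $\eta>\frac1{161Ln}$ it
needs a second noisy coordinate and a variance bound of \citet{ss20}. None of
these steps appears here.

We also need no reduction from odd to even $n$. That reduction adds a zero
component, whose gradient error $\|\nabla F\|$ is unbounded, so it does not
preserve $\tau=0$. Finally, we use only that each $\sigma_k$ is uniform. The
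results of this section therefore also hold when one random permutation is
reused in every epoch.

\subsection{Lower Bound for Weighted Average Iterates}

Deleting one coordinate from the same instance gives the following.

\begin{theorem}\label{thm:avg}
Let $\kappa\ge4$. There are a $2$-dimensional $F\in\gF(L,\mu,0,\nu)$ and an
initial point with $D\le2\nu/\mu$ such that, for every $K$, every weighted
average of \sgdrr{} satisfies
\[
  \E[F(\hat\vx)-F^*]\ge
  \begin{cases}
    10^{-7}R & \text{if }\eta\le\eta_1,\\
    \nu^2/(32\mu) & \text{if }\eta\le\eta_0 .
  \end{cases}
\]
\end{theorem}

Theorem~3.3 of \citet{cha23} assumes $\eta\le\frac1{c_2Ln}$. Its bound
$\Omega(\frac{L\nu^2}{\mu^2nK^2})$ for $K\ge c_2\kappa$ follows from the first
line. Its bound $\Omega(\frac{\nu^2}\mu)$ for $K<c_2\kappa$ follows from the
second, since then $\frac1{c_2Ln}<\eta_0$.

With a third dimension, no restriction on $\eta$ is needed.

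\begin{theorem}\label{thm:all}
Let $\kappa\ge4$ and $D\ge5\sqrt{R/\mu}$ (for example, $D=5\nu/\mu$). There are
a $3$-dimensional $F\in\gF(L,\mu,0,\nu)$ and an initial point at distance $D$
from its minimizer such that, for every $\eta>0$, every weighted average of
\sgdrr{} satisfies $\E[F(\hat\vx)-F^*]\ge10^{-7}R$.
\end{theorem}

Only $\eta>\eta_1$ needs a new argument. A diverging quadratic coordinate is
not enough: for odd $n$ it changes sign in every epoch, and an average can
cancel it. Appendix~\ref{app:all} uses a function of two variables on which one
variable oscillates and keeps the other positive.

\subsection{Extension to Convex Objectives}

Tuning $\mu$, as \citet{cha23} do, gives their Corollary~3.5 for all step
sizes. The proof is in Appendix~\ref{app:cvx}.

\begin{corollary}\label{cor:cvx}
Let $D>0$ and
$K\ge\max\big\{\frac{L^2D^2n}{\nu^2},\frac{40\nu}{LD\sqrt n}\big\}$. There are
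a $3$-dimensional $F\in\gF(L,0,0,\nu)$ and an initial point at distance $D$
from its minimizer such that, for every $\eta>0$, every weighted average of
\sgdrr{} satisfies
\[
  \E[F(\hat\vx)-F^*]
  =\Omega\Big(\frac{L^{1/3}\nu^{2/3}D^{4/3}}{n^{1/3}K^{2/3}}\Big).
\]
Two dimensions suffice for the range $\eta\le\eta_1$.
\end{corollary}

\section{Arbitrary Permutation-based SGD}

The bounds in this section hold for every sequence of permutations. They
therefore apply to every rule for choosing the order, including adaptive and
randomized rules.

\subsection{Lower Bound with Component Convexity}

\begin{theorem}\label{thm:perm}
Let $\kappa\ge4$. There are a $4$-dimensional $F\in\gF(L,\mu,0,\nu)$ and an
initial point such that, for all $\sigma_1,\dots,\sigma_K$ and every $\eta>0$,
every weighted average satisfies
\[
  F(\hat\vx)-F^*\ge10^{-6}\,\frac{L\nu^2}{\mu^2n^2K^2}.
\]
\end{theorem}

This is Theorem~4.1 of \citet{cha23}. They run two coordinates with opposite
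noise and examine the possible signs of both over two consecutive steps. We
instead select one of the two coordinates by a fair coin. The selected
coordinate sees noise of mean zero, so the lemma behind Theorem~\ref{thm:final}
applies with blocks of length one. See Appendix~\ref{app:perm}.

\subsection{Lower Bound without Component Convexity}

\begin{theorem}\label{thm:pl}
Let $\kappa\ge8n$ and $K\ge\max\{\kappa^2/n,\kappa^{3/2}\}$. There are a
$4$-dimensional $F\in\gFPL(L,\mu,\kappa,\nu)$ and an initial point with
$D\le2\nu/L$ such that, for all $\sigma_1,\dots,\sigma_K$ and every $\eta>0$,
every weighted average satisfies
\[
  F(\hat\vx)-F^*\ge10^{-7}\,\frac{L^2\nu^2}{\mu^3n^2K^2}.
\]
\end{theorem}

Theorem~4.5 of \citet{cha23} gives this rate under the additional conditions
$n\ge104$ and $K\ge\kappa^{3/2}n^{1/2}$. Their proof finds the best permutation
and then bounds a polynomial of degree $n$ one coefficient at a time. In
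Appendix~\ref{app:pl} we move the origin to the point where the component
gradients agree. After that, the crudest bound on a product is enough.

\section{Conclusion}

The main lower bound for \sgdrr{} needs only two properties of the noise: each
term has mean zero, and sums over short blocks are large in absolute mean.
Isolating these properties shortens the proof, covers large step sizes, and
handles arbitrary permutations as well. Our arguments assume a constant step
size and averages of end-of-epoch iterates. We have not addressed step-size
schedules or combinations of iterates with negative weights.

\appendix

\section{Proof of Theorems~\ref{thm:final} and~\ref{thm:avg}}\label{app:main}

Let
\[
  \psi(y)=2y^2-\tfrac12y|y|,\qquad \phi=\tfrac L{12}\psi,
  \qquad\text{so that}\qquad \phi'(y)=\tfrac L{12}(4y-|y|).
\]
The two slopes of $\phi'$ are $\frac L4\ge\mu$ and $\frac{5L}{12}$, and
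$\phi(y)\ge\frac L8y^2$. Put $b_j=1$ for $j\le\lfloor n/2\rfloor$ and
$b_j=-\lfloor n/2\rfloor/\lceil n/2\rceil$ for the other $j$. Then
$\sum_jb_j=0$ and $\frac12\le|b_j|\le1$. For Theorem~\ref{thm:final}, take
\[
  f_j(x,y,z)=\frac\mu2x^2+\phi(y)+\nu b_jy+\frac L2z^2,\qquad
  \vx_0^1=\Big(\frac\nu\mu,\frac\nu{\sqrt{\mu L}},\frac\nu{\sqrt{\mu L}}\Big).
\]
For Theorem~\ref{thm:avg}, delete $z$. In both cases $F\in\gF(L,\mu,0,\nu)$,
the minimizer is $0$, $F^*=0$, and $D\le2\nu/\mu$. The coordinates evolve
separately, and each contributes a nonnegative term to $F$. So it is enough to
find one large term for each $\eta$.

\subsection{Lower Bound for $\eta\le\eta_0$ and for $\eta>\eta_1$}

If $\eta\le\eta_0$, then, because $nK\ge2$,
\begin{equation}\label{eq:slow}
  (1-\eta\mu)^t\ge\big(1-\tfrac1{nK}\big)^{nK}\ge\tfrac14
  \qquad(0\le t\le nK).
\end{equation}
Every weighted average thus has $\hat x\ge\frac\nu{4\mu}$, which gives
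$F(\hat\vx)\ge\frac{\nu^2}{32\mu}\ge\frac R{32}$.

The case $\eta>\eta_1$ is needed only for Theorem~\ref{thm:final}. Here
$|1-\eta L|\ge1$, so $|z|$ never decreases and
$F(\vx_n^K)\ge\frac{\nu^2}{2\mu}\ge\frac R2$.

\subsection{Lower Bound for $\eta_0\le\eta\le\eta_1$}

We use two lemmas, proved in Appendix~\ref{app:lemmas}. The first assumes no
independence of any kind.

\begin{lemma}\label{lem:drift}
Let $\ell$ be an integer with $1\le\ell\le\min\{n/2,\eta_1/\eta\}$, and let
$W\ge0$. Let $y_0,\xi_1,\dots,\xi_n$ be integrable random variables such that
$\E\xi_i=0$ for all $i$ and
\[
  \E|\xi_{i+1}+\dots+\xi_{i+\ell}|\ge W\qquad(0\le i\le n-\ell).
\]
If $y_i=y_{i-1}-\eta(\phi'(y_{i-1})+\xi_i)$ for $1\le i\le n$, then
$\E y_n\ge\min\{\E y_0,\ \eta W/120\}$.
\end{lemma}

\begin{lemma}\label{lem:block}
If $\sigma$ is a uniform permutation, $1\le\ell\le n/2$ and
$0\le i\le n-\ell$, then
$\E|b_{\sigma(i+1)}+\dots+b_{\sigma(i+\ell)}|\ge\sqrt\ell/4$.
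\end{lemma}

Take $\ell=\lfloor\min\{n/2,\eta_1/\eta\}\rfloor\ge1$. Rounding down loses at
most a factor of $2$, so $\ell\ge\frac14\min\{n,\frac1{\eta L}\}$. By
Lemma~\ref{lem:block}, Lemma~\ref{lem:drift} applies to each epoch $k$ with
$\xi_i=\nu b_{\sigma_k(i)}$ and $W=\nu\sqrt\ell/4$. Since $\eta\ge\eta_0$,
\[
  \eta W\ge\frac\nu8\sqrt{\min\{\eta_0^2n,\ \eta_0/L\}}=\frac18\sqrt{R/L}.
\]
We start from $y_0^1\ge\sqrt{R/L}$. By induction,
$\E y_0^k\ge\frac1{960}\sqrt{R/L}$ for all $k$, and the same bound holds for
the mean of any weighted average $\hat y$. Therefore
\begin{equation}\label{eq:mid}
  \E\phi(\hat y)\ge\frac L8(\E\hat y)^2\ge\frac R{8\cdot960^2}\ge10^{-7}R .
\end{equation}
The final iterate is a weighted average, so both theorems follow. \qed

\subsection{Lemmas used in Theorems~\ref{thm:final}
and~\ref{thm:avg}}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:drift}]
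Put $h=\eta L/12$, $q=1-4h$ and $a_i=\E|y_i|$. The hypothesis on $\ell$ gives
$5h\ell\le1$. Hence $0<q<1$ and $q^\ell\ge1-4h\ell\ge\frac15$. Taking
expectations in the update gives $\E y_i=q\,\E y_{i-1}+ha_{i-1}$, so
\begin{equation}\label{eq:mean}
  \E y_n=q^n\,\E y_0+hA,\qquad A=\sum_{i=0}^{n-1}q^{n-1-i}a_i .
\end{equation}
Adding $\ell$ consecutive updates gives
$\eta(\xi_{i+1}+\dots+\xi_{i+\ell})
 =y_i-y_{i+\ell}-\eta\sum_{j=0}^{\ell-1}\phi'(y_{i+j})$.
Since $\eta|\phi'(y)|\le5h|y|$, the triangle inequality yields
\[
  \eta W\le a_i+a_{i+\ell}+5h\sum_{j=0}^{\ell-1}a_{i+j}.
\]
Multiply by $q^{n-1-i}$ and sum over $0\le i\le n-1-\ell$. For each
$0\le j\le\ell$ we have $\sum_iq^{n-1-i}a_{i+j}\le A$, because
$q^{n-1-i}\le q^{n-1-(i+j)}$. Thus
\[
  \eta W\,\frac{q^\ell-q^n}{4h}\le(2+5h\ell)A\le3A .
\]
As $\ell\le n/2$, we have
$q^\ell-q^n\ge\frac15(1-q^{n/2})\ge\frac1{10}(1-q^n)$. So
$hA\ge(1-q^n)\,\eta W/120$. By \eqref{eq:mean}, $\E y_n$ is at least a convex
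combination of $\E y_0$ and $\eta W/120$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:block}]
All block sums of length $\ell$ have the same law. Call their absolute mean
$M$. For $1\le j\le\ell$ let $d_j=b_{\sigma(j)}-b_{\sigma(\ell+j)}$. The two
values taken by $b$ differ by $n/\lceil n/2\rceil$, so
\[
  \E|d_j|=\frac n{\lceil n/2\rceil}\cdot
  \frac{2\lfloor n/2\rfloor\lceil n/2\rceil}{n(n-1)}\ge1 .
\]
Swapping positions $j$ and $\ell+j$ preserves the law of $\sigma$ and changes
the sign of $d_j$ alone. Hence $\sum_jd_j$ has the law of
$Z=\sum_j\varepsilon_jd_j$, where the $\varepsilon_j$ are fair signs,
independent of each other and of $\sigma$. For fixed $d$ we have
$\E_\varepsilon Z^2=\|d\|^2$ and $\E_\varepsilon Z^4\le3\|d\|^4$. H\"older's
inequality
$\E_\varepsilon Z^2\le(\E_\varepsilon|Z|)^{2/3}(\E_\varepsilon Z^4)^{1/3}$
then gives $\E_\varepsilon|Z|\ge\|d\|/\sqrt3\ge\sum_j|d_j|/\sqrt{3\ell}$.
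Finally, $\sum_jd_j$ is a difference of two block sums, so
$2M\ge\E|Z|\ge\sqrt{\ell/3}\ge\sqrt\ell/2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:all}}\label{app:all}

We replace the coordinates $x$ and $z$ by the noiseless function
\[
  G(u,w)=\frac\mu6\big(\psi(u+w)+\psi(u-w)\big)
        +\frac12\Big(L-\frac{5\mu}3\Big)w^2 .
\]
The slopes of $\psi'$ are $3$ and $5$, so the first term is $\mu$-strongly
convex and $\frac{5\mu}3$-smooth. Thus $G$ is $\mu$-strongly convex and
$L$-smooth, with minimum $G(0,0)=0$.

\begin{lemma}\label{lem:outer}
Let $\kappa\ge4$ and $r>0$, and suppose that $\eta\le\eta_0$ or
$\eta\ge\eta_1$. Run $nK$ steps of gradient descent on $G$ from $(r,4r)$. Then
$G\ge\mu r^2/32$ on the convex hull of the iterates.
\end{lemma}

Take $f_j(u,w,y)=G(u,w)+\phi(y)+\nu b_jy$, so that $F\in\gF(L,\mu,0,\nu)$.
Start from $(r,4r,r)$ with $r=D/\sqrt{18}\ge\sqrt{R/\mu}$. For
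$\eta_0\le\eta\le\eta_1$, the bound \eqref{eq:mid} applies, since all it
required of the initial point was $y_0^1\ge\sqrt{R/L}$. For every other $\eta$,
Lemma~\ref{lem:outer} gives $F(\hat\vx)\ge R/32$. \qed

\subsection{Lemma used in Theorem~\ref{thm:all}}

\begin{proof}[Proof of Lemma~\ref{lem:outer}]
Since $G\ge\frac\mu2u^2$, it suffices to show that every iterate has
$u\ge r/4$. Write $(u^+,w^+)$ for the iterate that follows $(u,w)$. We have
\[
  \partial_uG=\tfrac\mu3\big(4u-\max\{|u|,|w|\}\big)\le\mu u .
\]
So $u^+\ge(1-\eta\mu)u$, and \eqref{eq:slow} settles the case $\eta\le\eta_0$.

For $\eta\ge\eta_1$ we show that the region $\{u\ge r,\ |w|\ge4u\}$ is
invariant. As $G$ is even in $w$, we may assume $w\ge4u$. Then
$u^+=u+\frac{\eta\mu}3(w-4u)\ge u$ and $\partial_wG=Lw-\frac\mu3(w+u)$. Using
$\mu\le\frac L4$ and then $\eta L\ge\frac{12}5$, we get
\begin{align*}
  -w^+-4u^+&=\eta\Big(Lw-\frac{5\mu}3(w-3u)\Big)-w-4u\\
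  &\ge\frac{\eta L}{12}(7w+15u)-w-4u\ \ge\ \frac25w-u\ >\ 0 .\qedhere
\end{align*}
\end{proof}

\subsection{Proof of Corollary~\ref{cor:cvx}}\label{app:cvx}

Define $\mu$ by $\mu^3=\frac{25L\nu^2}{D^2nK^2}$. Then
$\kappa^3=\frac{L^2D^2nK^2}{25\nu^2}$, and the two conditions on $K$ give
$4\le\kappa\le K$. Hence $R=\frac{L\nu^2}{\mu^2nK^2}=\frac{\mu D^2}{25}$, which
has the claimed order, and Theorem~\ref{thm:all} applies. For the last
statement, start the function of Theorem~\ref{thm:avg} from
$(D/\sqrt2,D/\sqrt2)$. Then \eqref{eq:slow} gives
$F(\hat\vx)\ge\mu D^2/64$ for $\eta\le\eta_0$, and \eqref{eq:mid} covers
$\eta_0\le\eta\le\eta_1$. \qed

\section{Proof of Theorem~\ref{thm:perm}}\label{app:perm}

Consider the components $g_j(y,z)=\phi(y)+\phi(z)+\frac\nu2b_j(y-z)$, started
from $y=z=\nu/L$. Fix the permutations and a step size $\eta\le\eta_1$. Toss
one fair coin, and follow $y$ on heads and $z$ on tails. In epoch $k$ the
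selected coordinate obeys the recursion of Lemma~\ref{lem:drift} with
$\xi_i=\pm\frac\nu2b_{\sigma_k(i)}$, where the coin fixes the sign. Thus
$\E\xi_i=0$ and $|\xi_i|\ge\nu/4$, so the lemma applies with $\ell=1$ and
$W=\nu/4$.

The mean of the selected coordinate is $(y+z)/2$. It starts at
$\nu/L\ge\eta\nu/480$, so it is at least $\eta\nu/480$ after every epoch.
Consequently, every weighted average satisfies
\begin{equation}\label{eq:mirror}
  \phi(\hat y)+\phi(\hat z)\ge\frac L4\Big(\frac{\hat y+\hat z}2\Big)^2
  \ge10^{-6}L\eta^2\nu^2\qquad(\eta\le\eta_1).
\end{equation}

Now take $f_j=G(u,w)+g_j(y,z)$, so that $F\in\gF(L,\mu,0,\nu)$ and $F^*=0$.
Start from $(r,4r,\nu/L,\nu/L)$ with $r=\sqrt\kappa\,\eta_0\nu$. This point has
norm of the same order as the one used by \citet{cha23}. Apply
\eqref{eq:mirror} if $\eta_0\le\eta\le\eta_1$, and Lemma~\ref{lem:outer}
otherwise. In both cases
$F(\hat\vx)\ge10^{-6}L\eta_0^2\nu^2=10^{-6}\frac{L\nu^2}{\mu^2n^2K^2}$. \qed

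\section{Proof of Theorem~\ref{thm:pl}}\label{app:pl}

Let $m=\lfloor n/2\rfloor\ge n/3$. Let $e_1,\dots,e_n$ consist of $m$ copies of
$1$, $m$ copies of $-1$, and one $0$ if $n$ is odd. With $g_j$ as in
Appendix~\ref{app:perm}, take
\[
  f_j(x,y,z,w)=\frac\mu2x^2+e_j\Big(\frac\nu2x-\frac L4x^2\Big)+g_j(y,z)
  +\frac L2e_j^2w^2,\qquad \vx_0^1=\frac\nu L\Big(\frac12,1,1,1\Big).
\]
Each $f_j$ is $L$-smooth. The average
$F=\frac\mu2x^2+\phi(y)+\phi(z)+\frac{mL}nw^2$ is $\mu$-strongly convex, with
minimum $F(0)=0$. The gradient error is
\[
  \nabla f_j-\nabla F=\tfrac\nu2(e_j,b_j,-b_j,0)
  +L\big(-\tfrac12e_jx,\ 0,\ 0,\ (e_j^2-\tfrac{2m}n)w\big).
\]
Its norm is at most $\nu+L\|\vx\|\le\nu+\kappa\|\nabla F(\vx)\|$, so
$F\in\gFPL(L,\mu,\kappa,\nu)$. Write $T=\frac{L^2\nu^2}{\mu^3n^2K^2}$ for the
target rate. Since $K\ge\kappa^{3/2}$, we have $T\le\frac{\nu^2}{Ln^2}$.

\subsection{Lower Bound for $\eta\ge\frac1{2nL}$}

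If $\frac1{2nL}\le\eta\le\eta_1$, then \eqref{eq:mirror} gives
$F(\hat\vx)\ge10^{-6}\frac{\nu^2}{4Ln^2}\ge10^{-7}T$. If $\eta>\eta_1$, each
epoch multiplies $w$ by $(1-\eta L)^{2m}\ge1$. Then $\hat w\ge\nu/L$, and
$F(\hat\vx)\ge\frac{\nu^2}{3L}\ge T$.

\subsection{Lower Bound for $\eta<\frac1{2nL}$}

Put $\gamma=\eta\mu$, $\rho=(1-\gamma)^n$ and
$\theta=\frac{\eta L}{2(1-\gamma)}$. The bounds on $\eta$ and $\kappa$ give
\[
  \frac{\eta L}2\le\theta\le\eta L,\qquad m\theta\le\frac14,\qquad
  1-\rho\le n\gamma\le\frac\theta4\le\frac1{16}.
\]
In the variable $v=1-Lx/\nu$, a step on component $j$ reads
$v^+=(1-\gamma)(1+\theta e_j)v+\gamma$. The product of all the factors
$1+\theta e_j$ is $(1-\theta^2)^m$, and the product of any subset of them is at
most $(1+\theta)^m$. So, for any order within an epoch,
\[
  v_n\le\rho(1-\theta^2)^mv_0+(1-\rho)(1+\theta)^m .
\]
We have $(1-\theta^2)^m\le\frac1{1+m\theta^2}\le1-\frac{15}{16}m\theta^2$ and
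$(1+\theta)^m\le\frac1{1-m\theta}\le1+\frac43m\theta$. If $1-v_0\ge\delta$ with
$0\le\delta\le\frac12$, it follows that
\begin{equation}\label{eq:pl}
  1-v_n\ge\rho\delta
  +\Big(\frac12\Big(\frac{15}{16}\Big)^2-\frac13\Big)m\theta^2
  \ge\rho\delta+\frac{m\theta^2}{10}
  \ge\rho\delta+(1-\rho)\frac{\eta L\kappa}{120}.
\end{equation}
The last step uses $m\theta^2\ge n\eta^2L^2/12=n\gamma\cdot\eta L\kappa/12$.

Let $\delta_*=\frac{\eta_0L\kappa}{120}=\frac{\kappa^2}{120nK}$. This is at
most $\frac1{120}$, because $K\ge\kappa^2/n$. Initially $1-v=\frac12$. If
$\eta\ge\eta_0$, then \eqref{eq:pl} shows that each epoch preserves
$1-v\ge\delta_*$. If $\eta<\eta_0$, then \eqref{eq:pl} and \eqref{eq:slow} give
$1-v\ge\rho^k/2\ge\frac18\ge\delta_*$ after $k\le K$ epochs. In both cases
$\hat x\ge\nu\delta_*/L$, and hence
\[
  F(\hat\vx)\ge\frac\mu2\Big(\frac{\nu\delta_*}L\Big)^2=\frac T{28800}.
\]
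This completes the proof. \qed

\end{document}
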